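\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}[thm]{Algorithm}
\newcommand{\F}{\mathcal F}
\newcommand{\core}{\mathrm{core}}

\title{\bf On the truncation level needed by cherry-tree copulas in the worst case and in the typical case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The level of a cherry-tree is the smallest truncation level at which an R-vine on the same variables expresses exactly all of its copulas with positive continuous density. Kov\'acs and Sz\'antai stated that level $k+1$ suffices for a cherry-tree of order $k$. We show that for every fixed $k\ge3$ this fails for almost all cherry-trees as the number $d$ of variables grows. With probability tending to one, a uniformly random cherry-tree has level $\Theta(\log\log d)$, and its level takes one of $k-1$ consecutive values. For $k=3$ the two values are $\log_3\log d+O(1)$. We also determine the worst case. The largest level is exactly $2+\lfloor\log_3(2d-3)\rfloor$ for $k=3$. For all $d\ge k\ge3$ it has order $k\log(2d/k)$, and it equals $k+\lfloor(d-k)/3\rfloor$ when $d\le2k$. The lower bounds hold already for Gaussian copulas, even if non-simplified vines are allowed.
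\end{abstract}

\section{Introduction}

An R-vine copula (Bedford and Cooke (2002)) is built from pair-copulas arranged in a sequence of trees. In high dimension one usually keeps only the first few trees, which gives the truncated R-vines of Brechmann et al.\ (2012). A cherry-tree copula of order $k$ is built instead from $k$-dimensional marginals arranged in a junction tree. It can encode more patterns of conditional independence, but it does not come with a pair-copula construction.

Kov\'acs and Sz\'antai (2016) proposed to fit a cherry-tree first and to convert it into a truncated R-vine afterwards. They showed that level $k$ is not always enough. Their Theorem 4.1 states that level $k+1$ always is, so that the conversion would cost at most one additional tree.

Related representation problems were studied by Hob{\ae}k Haff et al.\ (2016) and M\"uller and Czado (2018). Zhu and Kurowicka (2022) and Tran et al.\ (2024) linked vines to strongly chordal graphs. Through this link, the required level is one more than the strongly chordal treewidth of Bodlaender et al.\ (2017). They characterized the graphs for which that parameter is at most two, and observed that it lies between treewidth and pathwidth. The classical bound on pathwidth (Korach and Solel (1993)) therefore gives level $O(k\log d)$ on $d$ variables. We know of no published matching lower bound, and of no result for random cherry-trees.

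In this paper we determine the cost of the conversion. For order three we find the worst case exactly for every $d$: the levels $4,5,6,7,\dots$ first become necessary at $6,15,42,123,\dots$ variables. For general $k\ge3$ we find the worst case up to an absolute constant factor, and exactly when $d\le2k$.

One might hope that level $k+1$ still suffices for most cherry-trees. We prove that for fixed $k\ge3$ it does not. The level of a uniformly random cherry-tree on $d$ variables is asymptotically equal to the worst level on $\log d$ variables. So the typical level is unbounded, but exponentially smaller than the worst one. It is also concentrated on $k-1$ consecutive values, and on a single value along a set of dimensions of logarithmic density one.

The second section translates the problem into one about families of sets. The third section treats the worst case and the fourth the random case. The last section contains conclusions and two open questions.

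\section{Preliminaries}

\subsection{Cherry-trees and their faces}

A \emph{cherry-tree of order $k$} is obtained from one $k$-set of variables by repeating the following step: choose a $(k-1)$-subset of one of the $k$-sets already present, and form a further $k$-set by adding a new variable to it. The $k$-sets are the \emph{clusters}, and we identify a cherry-tree with its set of clusters. Linking each new cluster to the one from which it was obtained gives a junction tree, that is, a tree in which the clusters containing any given variable are connected. A \emph{cherry-tree copula} is a copula whose density factorizes over the clusters. All densities are assumed positive and continuous on the open unit cube.

A \emph{face} is a $(k-1)$-subset of a cluster. On $d$ variables there are $m=d-k+1$ clusters and $(k-1)m+1$ faces. Joining each cluster to its $k$ faces gives a tree, the \emph{incidence tree}. A \emph{subtree} is a set of clusters connected through common faces. It is again a cherry-tree.

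The \emph{branches at a face} are the sets of clusters in the components left by deleting that face from the incidence tree. A \emph{side} of a cluster $K$ is the set of clusters separated from $K$ by one of its faces.

\subsection{R-vines and totally balanced families}

An \emph{R-vine} on a $d$-set $V$ is a sequence of trees $T_1,\dots,T_d$. The nodes of $T_1$ are the singletons. The nodes of $T_{j+1}$ are the unions of the linked pairs of $T_j$, and two of them may be linked only if the two pairs share a node. Each $T_j$ is a junction tree whose nodes, also called clusters, have $j$ elements.

A link between $D\cup\{a\}$ and $D\cup\{b\}$ carries the conditional copula of $X_a$ and $X_b$ given $\mathbf X_D$. We allow it to depend on the value of $\mathbf X_D$. The vine copula is \emph{truncated at level $w$} if all links of $T_w,T_{w+1},\dots$ carry the independence copula. Its density then factorizes over the clusters of $T_w$. Thus, as in Theorem 3.6 of Kov\'acs and Sz\'antai (2016), the level is the order of the top cherry-tree, and $w-1$ trees of pair-copulas are used.

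Let $\F$ be a family of subsets of $V$. The \emph{trace} of a member $A$ on a set $U$ is $A\cap U$. A variable is a \emph{nest point} if the members containing it form a chain under inclusion. A \emph{nest order} is an order of deleting the variables in which each, at its turn, is a nest point of the traces on the remaining variables.

\begin{thm}[Brouwer and Kolen (1980), Lehel (1985)]\label{thm:tb}
The following are equivalent.
\begin{itemize}
\item[(a)] There are no distinct $x_1,\dots,x_n$, $n\ge3$, such that $\{x_1,x_2\},\dots,\{x_{n-1},x_n\}$ and $\{x_n,x_1\}$ are all traces of members of $\F$ on $\{x_1,\dots,x_n\}$.
\item[(b)] $\F$ has a nest order.
\item[(c)] The nonempty members of $\F$ are clusters of one R-vine on $V$.
\end{itemize}
\end{thm}

Such a family is called \emph{totally balanced}. See also Brault-Baron (2016) for (a) and (b), and Tran et al.\ (2024) for the connection with vines in terms of graphs. We use three consequences.

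\begin{itemize}
\item[(P1)] Total balance is preserved by taking traces, by adjoining singletons or intersections of members, and by adding a fixed set of new variables to every member.
\item[(P2)] If $A_1\subset\dots\subset A_r$ are members and $v$ is a new variable, then adjoining the sets $A_i\cup\{v\}$ preserves total balance. We call this \emph{inserting $v$ along the chain}.
\item[(P3)] In a totally balanced family there is a nest point outside any member $A\ne V$.
\end{itemize}

The first two are immediate from (b). The third follows from (c): the two conditioned variables of the last pair-copula of a vine are nest points, and $V$ is the only cluster containing both.

\subsection{The level of a cherry-tree}

\begin{defn}
A \emph{cover} of a cherry-tree $G$ is a totally balanced family of sets of its variables such that each cluster lies in a member. The \emph{width} of a cover is the size of its largest member. The \emph{level} $\ell(G)$ is the smallest width of a cover. We write $L_k(d)$ for the largest level of a cherry-tree of order $k$ on $d$ variables, and put $L_k(d)=d$ for $0\le d<k$.
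\end{defn}

By (P1), passing to a subtree cannot increase the level. Hence $L_k$ is nondecreasing. The next lemma turns all our results about $\ell$ into results about copulas.

\begin{lem}\label{lem:copula}
There is an R-vine on which every cherry-tree copula of $G$ is truncated at level $\ell(G)$. There is a Gaussian cherry-tree copula of $G$ which is not truncated at a smaller level on any R-vine on the same variables.
\end{lem}

\begin{proof}
Embed an optimal cover in a vine by Theorem \ref{thm:tb}. For $j\ge\ell(G)$ every cluster of $G$ lies in a cluster of $T_j$, so every cherry-tree copula of $G$ factorizes over $T_j$. By the global Markov property, $X_a$ and $X_b$ are independent given $\mathbf X_D$ whenever $D\cup\{a\}$ and $D\cup\{b\}$ are linked in $T_j$.

For the second statement, take the Gaussian distribution whose precision matrix has $1$ on the diagonal, $1/d$ for distinct variables in a common cluster, and $0$ elsewhere. Suppose that its copula is truncated at level $w$. Then its log-density is a sum of functions of the clusters of $T_w$, so each pair with a nonzero precision entry lies in a cluster of $T_w$. By the Helly property of subtrees of a tree, each cluster of $G$ lies in a cluster of $T_w$. Thus $T_w$ gives a cover and $w\ge\ell(G)$.
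\end{proof}

\section{The truncation level in the worst case}

Put $N_h=(3^h-1)/2$, so that $N_0=0$ and $N_{h+1}=3N_h+1$. The following construction iterates the obstruction with three separators found by Kov\'acs and Sz\'antai (2016). Its shape resembles that of the smallest trees of given pathwidth (Ellis et al.\ (1994)).

\begin{thm}\label{thm:lower}
For integers $1\le g\le k/3$ and $h\ge0$ there is a cherry-tree of order $k$ on $k+3gN_h$ variables with level at least $k+gh$.
\end{thm}

\begin{proof}
Start with one cluster, which forms generation $0$. In each cluster $K$ of generation $j<h$ choose disjoint $g$-sets $Y_1,Y_2,Y_3$. For each $i$ attach to $K$ a path of $g$ clusters, along which the elements of $Y_i$ are replaced one at a time by new variables. The last clusters of these three paths belong to generation $j+1$. The number of variables is $k+g(3+\dots+3^h)=k+3gN_h$.

Fix a cover. For each $K$ as above there is an $i$ such that every member containing $K\setminus Y_i$ contains $K$. Otherwise we could choose members $A_i\supseteq K\setminus Y_i$ and variables $x_i\in Y_i\setminus A_i$ for $i=1,2,3$. The traces of $A_1,A_2,A_3$ on $\{x_1,x_2,x_3\}$ would violate Theorem \ref{thm:tb}(a).

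Following these indices, we obtain clusters $K_0,\dots,K_h$ of successive generations such that every member containing $K_{j+1}$ contains $K_j$. A member containing $K_h$ therefore contains $K_0\cup\dots\cup K_h$, which has $k+gh$ elements.
\end{proof}

\begin{rem}
For $g=1$ and $h=2$ we get a cherry-tree on $k+12$ variables with level at least $k+2$. So Theorem 4.1 of Kov\'acs and Sz\'antai (2016) fails for every $k\ge3$. Its proof uses the criteria in their Theorem 3.8 and Lemma 3.13, and these are not sufficient. Indeed, joining the linked clusters of our example gives a cherry-tree of order $k+1$ whose separators form a cherry-tree of order $k$, and in which every cluster has at most two different separators. Its level is still at least $k+2$.
\end{rem}

The upper bound in the next theorem is the usual recursive argument for pathwidth.

\begin{thm}\label{thm:general}
For $d\ge k\ge3$ we have
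\begin{equation}\label{eq:rec}
L_k(d)\le k+L_k\left(\lfloor(d-k)/3\rfloor\right)
\end{equation}
and
\begin{equation}\label{eq:order}
k+\lfloor k/3\rfloor\left\lfloor\log_3(2d/k-1)\right\rfloor\le L_k(d)\le k\left\lceil\log_3(2d/k+1)\right\rceil .
\end{equation}
If moreover $d\le2k$, then $L_k(d)=k+\lfloor(d-k)/3\rfloor$.
\end{thm}

\begin{proof}
Take a junction tree with $m=d-k+1$ clusters and put $n=\lfloor(m-1)/3\rfloor$. Root it at a cluster whose deletion leaves components of size at most $m/2$. At most two of these components have more than $n$ clusters. Since $m/2<2n+3$, every other cluster has at most one child whose descendants, including that child, number more than $n$. Following such children, we find a path whose deletion leaves components of size at most $n$.

Consider one component, attached to the cluster $K$ of the path. Its variables outside $K$ form a set $U$ with $|U|\le n$, and they occur nowhere else. If $|U|\ge k$, the traces of its clusters on $U$ lie in clusters of some cherry-tree of order $k$ on $U$. This is the standard completion of a graph of treewidth at most $k-1$ to a $(k-1)$-tree. So for any size of $U$, these traces lie in members of a totally balanced family on $U$ of width at most $L_k(n)$. Add $K$ to every member of that family.

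Take the resulting families for all components, together with the clusters of the path. To get a nest order, first delete each set $U$ in its own nest order. Then delete the remaining variables in the order of their last occurrence along the path. This proves \eqref{eq:rec}.

By induction, \eqref{eq:rec} gives $L_k(kN_h)\le kh$, and hence the upper bound in \eqref{eq:order}. The lower bound follows from Theorem \ref{thm:lower} with $g=\lfloor k/3\rfloor$, because $k+3gN_h\le k(3^h+1)/2$. If $d\le2k$, then $n\le k/3$ and \eqref{eq:rec} gives $L_k(d)\le k+n$. Equality is trivial for $n=0$, and otherwise follows from Theorem \ref{thm:lower} with $g=n$ and $h=1$.
\end{proof}

For $k=3$ the bounds in \eqref{eq:order} differ asymptotically by a factor of three. We now show that in this case the construction of Theorem \ref{thm:lower} cannot be improved by even one variable.

\begin{thm}\label{thm:three}
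For every $d\ge3$,
\[
L_3(d)=2+\lfloor\log_3(2d-3)\rfloor .
\]
\end{thm}

\begin{proof}
Let $h=\lfloor\log_3(2d-3)\rfloor$, so that $N_h\le d-2\le3N_h$. Theorem \ref{thm:lower} with $g=1$ and depth $h-1$ gives $L_3(d)\ge h+2$. Let $G$ have order three and at most $3N_h$ clusters. We construct a cover of width at most $W=h+2$.

Root the incidence tree at a face. Each cluster $K$ then consists of its parent face and one more variable, its \emph{apex}. It has two child faces, each with a side of $K$ below it. Let $\lambda(K)$ be the number of clusters in the smaller of these two sides. The \emph{branch of $K$} consists of $K$ and these two sides, so it has at least $2\lambda(K)+1$ clusters.

We first choose the root so that
\begin{equation}\label{eq:root}
\lambda(K)<N_h\quad\mbox{for every cluster }K.
\end{equation}
If every side of every cluster has fewer than $N_h$ clusters, any root will do. Otherwise take a smallest side $\Sigma$ with at least $N_h$ clusters, and root at the face defining it. For $K\in\Sigma$, both sides below $K$ are smaller than $\Sigma$, so \eqref{eq:root} holds by minimality. For $K\notin\Sigma$, the branch of $K$ avoids $\Sigma$, so $2\lambda(K)+1\le2N_h$.

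We now grow a totally balanced family of width at most $W$. Singletons of its variables are always included. The clusters not yet treated form the disjoint branches of certain \emph{pending} clusters, and none of their apexes has been inserted. Each pending cluster $K$ is assigned a member $H$ containing its parent face and an integer $i\ge1$ such that
\begin{equation}\label{eq:inv}
|H|\le W-i,\qquad\lambda(K)<N_i .
\end{equation}
The main idea is to insert the apexes of the difficult children of $K$ before the apex of $K$ itself.

\begin{alg}\label{alg:cover}
{\bf Construction of a cover in order three.}

{\it Input}: A rooted cherry-tree of order three satisfying \eqref{eq:root}.

{\it Output}: A cover of width at most $W$.

Start with the root face as a member. Make its children pending, with this member and $i=h$. Repeat the following steps while there is a pending cluster.
\begin{itemize}
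\item Step 1. Take a pending $K=\{a,b,v\}$ with apex $v$ and assigned pair $(H,i)$, where the smaller side lies below $\{a,v\}$. List the children of this face as $K_j=\{a,v,v_j\}$, $1\le j\le q$, in nonincreasing order of $\lambda$. Let $r$ be the largest integer with $0\le r\le\min(q,i)$ such that $\lambda(K_j)\ge N_{i-j}$ for all $j\le r$. Put $D_j=\{v_1,\dots,v_j\}$ and $D_0=\emptyset$.
\item Step 2. For $j=1,\dots,r$ insert $v_j$ along $\{b\}\cup D_{j-1}\subset H\cup D_{j-1}$. Then insert $v$ along
\[
\{b\}\subset\{b\}\cup D_1\subset\dots\subset\{b\}\cup D_r\subset H\cup D_r .
\]
The member $H\cup D_r\cup\{v\}$ contains $K,K_1,\dots,K_r$. These clusters are now treated.
\item Step 3. Make the following clusters pending.
\[
\begin{array}{l|l|l}
\mbox{clusters}&\mbox{member}&\mbox{integer}\\ \hline
\mbox{children of }\{b,v\}&\{b,v\}&h\\
\mbox{children of }\{a,v_j\},\ j\le r&H\cup D_j&i-j\\
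\mbox{children of }\{v,v_j\},\ j\le r&\{b,v\}\cup D_j&i-j\\
K_j,\ j>r&H\cup D_r\cup\{v\}&i-r-1
\end{array}
\]
\end{itemize}
\end{alg}

The family stays totally balanced by (P1) and (P2). For $j\le r$ the branch of $K_j$ has at least $2N_{i-j}+1=3^{i-j}$ clusters. The branches of $K_1,\dots,K_q$ together have $\lambda(K)$ clusters, and $\lambda(K)<N_i=\sum_{j=1}^i3^{i-j}$. Hence $r\le i-1$, and all new members have size at most $|H|+r+1\le W$.

In each row of the table the first inequality of \eqref{eq:inv} follows from $2\le|H|\le W-i$. The second inequality holds in the first row by \eqref{eq:root}. In the last row, the maximality of $r$ gives
\[
\lambda(K_j)\le\lambda(K_{r+1})<N_{i-r-1}.
\]
In particular $i-r-1\ge1$ if that row is not empty.

For the two middle rows, note that the branch of $K_j$ has at most
\[
N_i-1-\sum_{l=1}^{j-1}3^{i-l}=N_{i-j+1}-1=3N_{i-j}
\]
clusters. Both sides below $K_j$ have at least $N_{i-j}$ clusters, so both have at most $2N_{i-j}-1$. Every cluster in them therefore has $\lambda<N_{i-j}$. Thus \eqref{eq:inv} is maintained, and the algorithm ends with a cover of width at most $W$.
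\end{proof}

\section{The truncation level of a random cherry-tree}

In this section $k\ge3$ is fixed, $t=k-1$ and $m=d-t$. The positive constants $c,C$, and those implicit in asymptotic notation, depend only on $k$ and may change from line to line. Let $G_d$ be uniformly distributed on the cherry-trees of order $k$ with variables $1,\dots,d$. We write \emph{whp} for ``with probability tending to one as $d\to\infty$''.

\begin{thm}\label{thm:random}
For every fixed $k\ge3$ there are integers $w_k(d)$ with the following properties.
\begin{itemize}
\item[(a)] Whp, $w_k(d)\le\ell(G_d)\le w_k(d)+k-2$.
\item[(b)] We have
\[
w_k(d)=L_k(\lceil\log d\rceil)+O(\log\log\log d)=\Theta(\log\log d).
\]
Moreover, $w_3(d)=\log_3\log d+O(1)$.
\item[(c)] There is a set $E$ of integers with $\sum_{d\in E,\,d\le x}1/d=O((\log\log x)^2)$ such that $\ell(G_d)=w_k(d)$ whp as $d\to\infty$ outside $E$.
\end{itemize}
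\end{thm}

The proof rests on a short configuration, called a neck, at which a cherry-tree can be cut without any loss of level. Necks are so frequent that whp every subtree of $G_d$ without one has $O(\log d)$ clusters.

\subsection{Two ways of cutting a cherry-tree}

\begin{defn}
A \emph{neck} is a sequence of distinct variables $y_1,\dots,y_{3t}$ such that $\{y_i,\dots,y_{i+t}\}$ is a cluster for $1\le i\le2t$, and no other cluster meets $M=\{y_{t+1},\dots,y_{2t}\}$.
\end{defn}

The face $M$ lies in exactly two clusters, so there are two branches at $M$. Let $G_1$ be the one containing $y_1$, and let $G_2$ be the other.

\begin{lem}\label{lem:neck}
If $G$ has a neck, then $\ell(G)=\max(\ell(G_1),\ell(G_2))$.
\end{lem}

\begin{proof}
Only the upper bound needs a proof. Let $V_j$ be the set of variables of $G_j$ outside $M$, and take an optimal cover of $G_1$. For $1\le i\le t$ let $A_i$ be the intersection of $V_1$ and all members containing $\{y_i,\dots,y_t\}$. Then $A_1\supseteq\dots\supseteq A_t$. Put
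\[
B_i=A_i\cup\{y_{t+1},\dots,y_{t+i}\}.
\]
This set contains the cluster $\{y_i,\dots,y_{t+i}\}$ and lies in every member containing that cluster. Hence $|B_i|\le\ell(G_1)$. Let $\F_1$ consist of the sets $A_i$ and the traces of the cover on $V_1$. It is totally balanced by (P1).

Symmetrically, $G_2$ gives a totally balanced family $\F_2$ on $V_2$, members $A'_1\subseteq\dots\subseteq A'_t$ of it, and sets
\[
B'_i=\{y_{t+i},\dots,y_{2t}\}\cup A'_i\supseteq\{y_{t+i},\dots,y_{2t+i}\},
\]
all of size at most $\ell(G_2)$. Every cluster of $G$ lies in a member of $\F_1$ or $\F_2$, or in some $B_i$ or $B'_i$. It remains to give a nest order for all these sets together.

Using (P3), delete nest points of $\F_1$ until only $A_1$ remains of $V_1$, then until only $A_2$ remains, and so on down to $A_{t+1}=\emptyset$. A variable outside $A_1$ lies in no $B_j$. When a variable of $A_i\setminus A_{i+1}$ is deleted, the remaining part $U$ of $V_1$ lies in $A_i$. The traces of the sets $B_j$ containing that variable are then $U\cup\{y_{t+1},\dots,y_{t+j}\}$ for $j\le i$. They form a chain, and each contains all the current traces of $\F_1$. So the variable is a nest point of the whole family.

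Next delete $y_{t+1},\dots,y_{2t}$ in this order. At the turn of $y_{t+j}$, the traces containing it are $\{y_{t+j},\dots,y_{t+i}\}$ for $i\ge j$ and $\{y_{t+j},\dots,y_{2t}\}\cup A'_i$ for $i\le j$. They form a chain. Finish with a nest order of $\F_2$.
\end{proof}

A \emph{split} of a cherry-tree consists of a face and an ordered partition of the branches at that face into two classes, possibly empty. We regard its two parts as cherry-trees rooted at that face.

\begin{lem}\label{lem:split}
A cherry-tree $Q$ with $s\ge2$ clusters has a split $(Q',Q'')$ in which both parts have at least $(s-1)/k$ clusters and $\ell(Q')\ge\ell(Q)-(k-2)$.
\end{lem}

\begin{proof}
Choose a node of the incidence tree whose deletion leaves components with at most $s/2$ clusters each. If it is a cluster, split off the largest of its $k$ sides. If it is a face, group its branches into two classes with at least $s/3$ clusters each.

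Let $S$ be the face of this split and fix $x\in S$. Delete $S\setminus\{x\}$ from optimal covers of the two parts. The resulting families share only the variable $x$. Their union is totally balanced, since by (P1) and (P3) we can first delete all variables of one family except $x$. Adding $S\setminus\{x\}$ to every member gives a cover of $Q$. So one of the two parts has level at least $\ell(Q)-(k-2)$.
\end{proof}

\subsection{A branching process and its core}

We use a branching process description of random cherry-trees; compare Drmota et al.\ (2019). Start with a root face. Give each face, independently, a Poisson number $\xi$ of child clusters with mean $1/t$. Each child cluster has one new variable and $t$ new faces, which we order by the age of the omitted variable. The faces form a critical Galton--Watson tree with offspring $t\xi$. Write $P$ for the law of the process and $P_n$ for its law conditioned on having $n$ clusters.

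An ordered outcome with $n$ clusters has probability
\begin{equation}\label{eq:weight}
e^{-n-1/t}\,t^{-n}\Big/\prod_f\xi_f! ,
\end{equation}
where $f$ runs over its faces. Label its $n$ new variables uniformly at random. A labelled rooted cherry-tree has $\prod_f\xi_f!$ orderings, so each one is obtained with probability $e^{-n-1/t}t^{-n}/n!$. All cherry-trees on $d$ variables have the same number of faces. Hence $G_d$, rooted at a uniformly chosen face, has law $P_m$ up to relabelling.

Let $p_r(n)$ be the probability that $r$ independent copies of the process have $n$ clusters in total. For $r\ge1$ the Otter--Dwass formula (see Janson (2012)) states that
\[
p_r(n)=\frac r{r+tn}\,\Pr\{\mathrm{Poisson}(n+r/t)=n\}.
\]
By Stirling's formula, for all $r,n\ge0$,
\begin{equation}\label{eq:dwass}
p_r(n)\le C(r+1)(n+1)^{-3/2},\qquad p_1(n)\ge c(n+1)^{-3/2}.
\end{equation}

The \emph{block} of a face consists of the first $2t+1$ generations of clusters below it. The block is \emph{thin} if its clusters are exactly $\{y_i,\dots,y_{i+t}\}$, $1\le i\le2t+1$, for distinct variables $y_1,\dots,y_{3t+1}$ of which the first $t$ form the given face. In that case $y_1,\dots,y_{3t}$ is a neck.

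Explore the block of the root face. If it is thin, \emph{freeze} the $t$ child faces of its last cluster. Otherwise continue in the same way from every child face of generation $2t+1$ of the block. The \emph{core} is the union of the explored blocks, and $Z$ is its number of clusters. A subtree which contains the root face and leaves the core must contain a whole thin block. Put
\[
\pi_w=P\{\ell(\core)>w\},
\]
where an empty core has level $0$.

\begin{lem}\label{lem:core}
For all $n,s\ge0$, both $P\{Z\ge s\}$ and $P_n\{Z\ge s\}$ are at most $Ce^{-cs}$. For all $n,w\ge0$ and $R\ge1$,
\[
P_n\{Z\le R,\ \ell(\core)>w\}\le CR^3\pi_w .
\]
\end{lem}

\begin{proof}
Let $B$ be the size of a block and $Y$ the number of its faces from which the exploration continues. A block is thin with some probability $\theta>0$. Since the process is critical, $\mathbb EY=1-t\theta<1$. The variables $B$ and $Y$ have all exponential moments, because they involve a bounded number of Poisson generations. So there are $u,\alpha>0$ with $\mathbb Ee^{\alpha B+u(Y-1)}\le1$.

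Explore the blocks one at a time. The running product of the factors $e^{\alpha B+u(Y-1)}$ is a nonnegative supermartingale. At the end the terms $Y-1$ sum to $-1$. Hence $\mathbb Ee^{\alpha Z}\le e^u$, which gives the tail bound under $P$.

Now fix a possible core $\Gamma$ with $s\le n$ clusters and $r\le ts$ frozen faces. Under $P$, the processes below the frozen faces are independent copies of the original one. Since $(n+1)/(n-s+1)\le s+1$, the bounds \eqref{eq:dwass} give
\[
P_n\{\core=\Gamma\}=P\{\core=\Gamma\}\frac{p_r(n-s)}{p_1(n)}\le C(s+1)^3P\{\core=\Gamma\}.
\]
Summing over $\Gamma$ proves the remaining assertions.
\end{proof}

\begin{lem}\label{lem:occur}
Let $N\ge1$ be an integer and $\mathcal A$ a set of outcomes with at most $N$ clusters, both depending on $d$. If $P(\mathcal A)\ge N(\log m)^2/m$, then whp $G_d$ has a subtree isomorphic to a member of $\mathcal A$.
\end{lem}

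\begin{proof}
Encode an outcome by listing the numbers $\xi_f$ in depth-first order. If a segment of a code is itself a code, it describes the part of the tree below some face. By the cycle lemma (see Janson (2012)), the code under $P_m$ can be generated as follows. Take $tm+1$ independent copies of $\xi$, condition on their sum being $m$, and apply the unique cyclic shift which gives a code. The conditioning event has probability at least $cm^{-1/2}$.

Choose at least $m/(2N)$ disjoint segments of length $tN+1$. Before conditioning, each begins with the code of a member of $\mathcal A$ with probability $P(\mathcal A)$, independently of the others. The probability that fewer than two do so is at most $Ce^{-c(\log m)^2}$. It remains $o(1)$ after conditioning. The cyclic shift breaks at most one segment.
\end{proof}

\begin{lem}\label{lem:count}
Let $\mathcal A$ and $\mathcal B$ be isomorphism-invariant properties of rooted cherry-trees. The expected number of splits $(G',G'')$ of $G_d$ with $G'\in\mathcal A$ and $G''\in\mathcal B$ is at most
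\[
Cm\,\sup_nP_n(\mathcal A)\,\sup_nP_n(\mathcal B).
\]
\end{lem}

\begin{proof}
There are $a_n=n!\,t^ne^{n+1/t}p_1(n)$ cherry-trees with a prescribed root face and $n$ further labelled variables. The expectation is therefore
\[
\frac{tm+1}{a_m}\sum_{n=0}^m\binom mn a_na_{m-n}P_n(\mathcal A)P_{m-n}(\mathcal B).
\]
Finally, $\sum_n\binom mn a_na_{m-n}/a_m=e^{1/t}p_2(m)/p_1(m)$, which is bounded by \eqref{eq:dwass}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}

Let $w_k(d)$ be the least integer $w\ge0$ with
\begin{equation}\label{eq:w}
\pi_w<(\log m)^5/m .
\end{equation}
It exists because the core is almost surely finite, and it is positive for large $d$. By Lemma \ref{lem:core} we can take $R=\lceil C\log m\rceil$ so that $Z>R$ has probability at most $m^{-2}$ under $P$ and under every $P_n$. Then
\begin{equation}\label{eq:sup}
\sup_nP_n\{\ell(\core)>w\}\le m^{-2}+CR^3\pi_w .
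\end{equation}

Let $Q$ be a smallest subtree of $G_d$ with $\ell(Q)=\ell(G_d)$. By Lemma \ref{lem:neck} it has no neck. Hence $Q$ lies in the core of $G_d$ rooted at any face of $Q$. A union bound over the $tm+1$ faces shows that whp $Q$ has at most $R$ clusters, and that for every $w$
\begin{equation}\label{eq:first}
\Pr\{\ell(G_d)>w\}\le C/m+CmR^3\pi_w .
\end{equation}

\medskip\noindent{\it Step 1. The size of the level.}
Put $s=\lfloor\log m/(2\log\log m)\rfloor$. Take a cherry-tree with $s$ clusters and level $L_k(s+t)$, and root and order it arbitrarily. By \eqref{eq:weight} its probability is at least $e^{-s-1}t^{-s}/s!\ge m^{-1/2-o(1)}$. Lemma \ref{lem:occur} and the bound on the size of $Q$ show that whp
\begin{equation}\label{eq:sandwich}
L_k(s+t)\le\ell(G_d)\le L_k(R+t).
\end{equation}
We have $R/s=O(\log\log d)$. By \eqref{eq:rec}, both ends of \eqref{eq:sandwich} are therefore $L_k(\lceil\log d\rceil)+O(\log\log\log d)$, and by \eqref{eq:order} they are $\Theta(\log\log d)$. Applying the upper bound in \eqref{eq:order} to $Q$, we also get a constant $\gamma>0$ such that whp
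\begin{equation}\label{eq:large}
Q\mbox{ has at least }(\log m)^\gamma\mbox{ clusters.}
\end{equation}

For $k=3$ we can do better with the cherry-tree of Theorem \ref{thm:lower} with $g=1$ and depth $h$. At most $3^{j+1}$ faces first appear in its generation $j$, and each of them lies in at most $h+1-j$ clusters. Thus
\[
\sum_f\log(\xi_f!)\le\sum_{j=0}^h3^{j+1}(h+1-j)^2=O(3^h),
\]
and the probability \eqref{eq:weight} is at least $\exp(-C3^h)$. This is at least $m^{-1/2}$ for some integer $h=\log_3\log m-O(1)$. Lemma \ref{lem:occur} gives $\ell(G_d)\ge h+3$ whp. Together with \eqref{eq:sandwich} and Theorem \ref{thm:three}, this shows that $|\ell(G_d)-\log_3\log d|\le C$ whp.

\medskip\noindent{\it Step 2. The lower bound in (a).}
Let $w=w_k(d)-1$, so that $\pi_w\ge(\log m)^5/m$. With $P$-probability at least $\pi_w/2$, the core has level above $w$ and at most $R$ clusters. Such a core has at most $tR$ frozen faces. Summing \eqref{eq:dwass} over $n>CR^2$, for a large enough $C$, shows that with conditional probability at least $1/2$ there are at most $CR^2$ clusters below these faces.

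So for some $N=O((\log m)^2)$, the outcomes with at most $N$ clusters and level above $w$ have probability at least $(\log m)^5/(4m)$. Lemma \ref{lem:occur} gives $\ell(G_d)\ge w_k(d)$ whp.

\medskip\noindent{\it Step 3. The upper bound in (a).}
Let $w=w_k(d)$. Suppose that $\ell(G_d)>w+k-2$ and that \eqref{eq:large} holds. By Lemma \ref{lem:split}, $Q$ has a split $(Q',Q'')$ with $\ell(Q')>w$ in which $Q''$ has at least $c(\log m)^\gamma$ clusters. Extend it to a split $(G',G'')$ of $G_d$ at the same face.

We claim that $Q'$ lies in the core of $G'$. Otherwise it contains a thin block of $G'$. The variables $y_{t+1},\dots,y_{2t}$ of that block are outside the root face, so they do not occur in $G''$. The block then gives a neck of $Q$, which is impossible. In the same way $Q''$ lies in the core of $G''$.

Thus $G_d$ has a split whose first core has level above $w$ and whose second core has at least $c(\log m)^\gamma$ clusters. By Lemmas \ref{lem:count} and \ref{lem:core}, together with \eqref{eq:sup} and \eqref{eq:w}, this has probability at most
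\[
Cm\left(m^{-2}+R^3\pi_w\right)e^{-c(\log m)^\gamma}\le C(\log m)^8e^{-c(\log m)^\gamma}=o(1).
\]
This proves (a). Part (b) follows from (a) and Step 1.

\medskip\noindent{\it Step 4. Concentration on one value.}
Let $E$ consist of those $d\ge k+2$ for which $m\pi_{w_k(d)}\ge(\log m)^{-4}$. Outside $E$, the bound \eqref{eq:first} gives $\Pr\{\ell(G_d)>w_k(d)\}=O(1/\log d)$. So $\ell(G_d)=w_k(d)$ whp outside $E$.

Fix $w$. Every $d\in E$ with $d\le x$ and $w_k(d)=w$ satisfies
\[
(\log x)^{-4}\le m\pi_w\le(\log x)^5 .
\]
The corresponding values of $m$ lie in an interval whose endpoints have ratio $(\log x)^9$, so they contribute $O(\log\log x)$ to the sum of $1/d$. By (b), only $O(\log\log x)$ values of $w$ occur for $d\le x$. This proves (c). \qed

\section{Conclusions}

For fixed order $k\ge3$, no bounded number of additional trees converts every cherry-tree copula exactly into a truncated R-vine copula on the same variables. The required level has order $\log d$ in the worst case and $\log\log d$ for almost all cherry-trees. For order three, Algorithm \ref{alg:cover} attains the best possible guarantee in every dimension, and level $4$ is guaranteed precisely up to $14$ variables. The slow growth in the typical case gives some support to the strategy of fitting a cherry-tree first, although a fitted cherry-tree need not resemble a uniform one.

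Two questions remain open for $k\ge4$. The first is whether $L_k(d)/\log d$ converges, and to what limit. By Theorem \ref{thm:random}, the same constant would be the limit in probability of $\ell(G_d)/\log\log d$. The second is whether the $k-1$ values in Theorem \ref{thm:random}(a) can be reduced to two.

\end{document}
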